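\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{bussproofs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\PRA}{\mathbf{PRA}}
\newcommand{\LK}{\mathbf{LK}}
\newcommand{\Base}{\mathsf{B}}
\newcommand{\Diag}{\mathsf{U}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\monus}{\mathbin{\dot{-}}}
\DeclareMathOperator{\sel}{sel}
\DeclareMathOperator{\Tot}{Tot}
\DeclareMathOperator{\odd}{odd}
\DeclareMathOperator{\half}{half}
\DeclareMathOperator{\fst}{fst}
\DeclareMathOperator{\snd}{snd}
\DeclareMathOperator{\pr}{pr}

\title{How Many Inductions and Parameters Does\\ Primitive Recursive Arithmetic Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
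Leitsch, Loli\'c and Mahler translate a proof in primitive recursive arithmetic with $\alpha$ inductions into a proof schema with $\alpha+1$ proof symbols, each carrying all variables of the proof as parameters. We determine how many inductions and parameters are really needed. We work over the equality, successor and defining axioms, allow arbitrary terms in inductions and proof calls, and consider theorems without strong quantifiers whose free variables are parameters. Every such theorem has a proof with two quantifier-free inductions and no strong quantifier inference. If it has one free variable, it has a proof schema with four proof symbols, quantifier-free lemmas and no passive parameter. In general, one further lemma with one passive parameter suffices. Under these restrictions the commutativity of addition needs both the second induction and the passive parameter, whatever auxiliary functions are introduced.
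\end{abstract}

\section{Introduction}

A proof by induction usually rests on lemmas which are themselves proved by induction, with further variables held fixed. When the proof is turned into a proof schema, every induction becomes a proof symbol and every fixed variable becomes a passive parameter. These two quantities describe the recursive structure that a subsequent proof analysis has to handle. Both are visible in a familiar example.

\begin{example}\label{ex:comm}
Let addition be defined by $x+0=x$ and $x+s(y)=s(x+y)$, and consider
$$S_+\colon\quad \vdash x+y=y+x.$$
The usual proof is by induction on $y$. Its base case uses $0+x=x$, and its step case uses $s(y)+x=s(y+x)$. Both lemmas are proved by induction on $x$, the second with $y$ held fixed. So there are three inductions, and two of them involve a second variable.

We will see that $S_+$ needs two inductions as long as induction variables are not strongly quantified, and that it needs a second variable as long as lemmas are quantifier-free. We will also see that no quantifier-free theorem of primitive recursive arithmetic is harder than $S_+$ in either respect.
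\end{example}

Proof schemata were first studied with a single parameter \cite{LPW}. Several parameters were admitted later in order to reach arithmetic, and $S_+$ is the motivating example in \cite{CL}. Leitsch, Loli\'c and Mahler showed that schemata simulate quantifier-free primitive recursive arithmetic \cite{LLM24}. They then extended the simulation to proofs with quantifiers, provided that no induction variable is strongly quantified \cite[Lemma~2]{LLM}. In their translation, the numbers of proof symbols and of parameters grow with the given proof. More general forms of recursion are treated in \cite{LLM26}.

For Peano arithmetic, Gentzen showed that several inductions can be fused into one \cite{Gentzen}, and this induction can be taken parameter-free \cite[Section~2.4]{HW}. The argument quantifies over the parameters and over the induction variable, so it is not available under the restriction of \cite{LLM}. For a restricted induction rule in a fixed language, the nesting depth can in fact yield a strict hierarchy \cite{HV}. Parameter-free induction is usually studied over base theories which already prove identities in several variables, such as $S_+$; see \cite{Jerabek}. R.~M.~Robinson \cite{Robinson} removed parameters from primitive recursive \emph{definitions}, and Church \cite{Church} formulated recursive arithmetic with functions of at most two arguments. Our concern is the variables in \emph{proofs}. The obvious tool for removing them is a pairing function, but its defining properties are themselves lemmas in two variables.

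In this paper we obtain exact bounds over the bare equality, successor and defining axioms. Let $S$ be a theorem of primitive recursive arithmetic without strong quantifiers.
\begin{itemize}
\item $S$ has a proof with two quantifier-free inductions and no strong quantifier inference. One induction suffices if the predecessor axiom is added (Theorem~\ref{thm:two}). Without this axiom, and under the restriction of \cite{LLM}, $S_+$ needs two inductions, and no constant number of unnested inductions suffices for all $S$ (Theorem~\ref{thm:twolower}).
\item If $S$ has one free variable, it has a proof schema built from three quantifier-free lemmas in one variable each. In general one more lemma, in two variables, suffices (Theorem~\ref{thm:one}). On the other hand, $S_+$ does not even follow from all true quantifier-free statements in one variable (Theorem~\ref{thm:onelower}).
\end{itemize}

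Several ingredients are classical: characteristic terms and bounded search \cite{Goodstein}, the use of inductive cuts, and the majorization of primitive recursive functions by iteration. The formulas we call tests are essentially Friedman's singular open formulas (see \cite{Batyrshin}). Friedman also showed that the predecessor axiom changes the induction-free theory drastically \cite{Friedman}. The model in Theorem~\ref{thm:twolower} exploits the sequential character of primitive recursion, known from Colson's work \cite{Colson}. To our knowledge, the fusion of inductions in Section~\ref{sec:ind} and the elimination of parameters in Section~\ref{sec:par} are new.

\section{PRA and Proof Schemata}\label{sec:pra}

The only predicate symbol is equality. The function symbols are $0$, $s$ and, for all terms $h(\vec x)$ and $g(\vec x,y,z)$ built from earlier symbols, a symbol $f$ with the defining equations
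$$f(\vec x,0)=h(\vec x),\qquad f(\vec x,sy)=g(\vec x,y,f(\vec x,y)).$$
We often omit the parentheses after unary symbols, and we write $\bar k$ for $s^k0$ and $1$ for $s0$. We use $+$ as in Example~\ref{ex:comm}, and
\begin{align*}
p0&=0, & x\monus 0&=x, & C(u,v,0)&=u,\\
p(sy)&=y, & x\monus sy&=p(x\monus y), & C(u,v,sy)&=v.
\end{align*}
The notation $x\preceq y$ abbreviates $x\monus y=0$. No order property of $\preceq$ is presupposed.

The theory $\Base$ consists of the equality axioms, $sx\neq0$, $sx=sy\to x=y$, and all defining equations. The theory $\Base^+$ is $\Base$ together with the predecessor axiom
$$R(x)\colon\quad x=0\lor x=s(px).$$
Formulas used as axioms stand for their universal closures.

The calculus $\PRA$ is $\LK$ with the instances of $\Base$ as additional initial sequents and with the rule
\begin{prooftree}
\AxiomC{$\Gamma\vdash\Delta,F(0)$}
\AxiomC{$\Gamma,F(y)\vdash\Delta,F(sy)$}
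\RightLabel{$ind$}
\BinaryInfC{$\Gamma\vdash\Delta,F(t)$}
\end{prooftree}
where $F$ is quantifier-free and $y$ is not free in $\Gamma,\Delta,F(0)$. The \emph{induction term} $t$ is arbitrary, as in \cite{Girard}; in \cite{LLM} the rule is displayed with a variable in this place. The rewriting rule $\mathcal E$ of \cite{LLM} is derivable. Proofs are trees, and there is no substitution rule. The strong quantifier inferences are $\forall_r$ and $\exists_l$. A quantifier in a sequent is strong if it is a positive $\forall$ or a negative $\exists$.

\begin{definition}[admissible proof]
A proof is admissible if no variable of an induction term is the eigenvariable of a strong quantifier inference.
\end{definition}

This is the restriction of \cite{LLM}, stated for induction terms. The next notion is the one called a schematic deduction in \cite{LLM}, with the instances of $\Base$ as axioms.

\begin{definition}[proof schema]
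A proof schema has a finite ordered set of proof symbols. Each symbol $\delta$ has an end-sequent $S_\delta(\vec n,m)$ with passive parameters $\vec n$ and an active parameter $m$. It also has $\LK$-derivations of $S_\delta(\vec n,0)$ and $S_\delta(\vec n,sm)$ from $\Base$. Both derivations may call smaller symbols, that is, use their end-sequents as initial sequents, with the parameters replaced by terms in the parameters of $\delta$. The second derivation may also use $S_\delta(\vec n,m)$; if it does, $\delta$ is called recursive. The schema proves the end-sequent of its greatest symbol, the main symbol. The other symbols are called auxiliary.
\end{definition}

In our upper bounds all free variables of the end-sequent are parameters.

We will use Herbrand's theorem in the following form. Let $\Theta$ be a set of quantifier-free formulas, and let $\Gamma\vdash\Delta$ be a sequent without strong quantifiers which follows from $\Base+\Theta$. Then there is a conjunction $H$ of instances of members of $\Theta$ such that $H,\Gamma\vdash\Delta$ has an $\LK$-derivation from $\Base$ without strong quantifier inferences. The derivation is quantifier-free if $\Gamma\vdash\Delta$ is. We may assume that all its free variables are free in $\Gamma\vdash\Delta$, since the others can be replaced by $0$.

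\begin{definition}[inductive formula]
A quantifier-free formula $F(\vec x,y)$ is inductive in $y$ over a theory if the theory implies $F(\vec x,0)$ and $F(\vec x,y)\to F(\vec x,sy)$. When no theory is named, $\Base^+$ is meant.
\end{definition}

Inductive formulas are closed under conjunction and under substitution of $y$-free terms for $\vec x$. Note that $R$ is inductive over $\Base$.

\begin{lemma}\label{lem:chain}
For $1\le i\le r$, let $F_i$ be inductive over $\Base+F_1+\dots+F_{i-1}$. Let $S$ be a sequent without strong quantifiers which follows from $\Base+F_1+\dots+F_r$. Then $S$ has a proof schema with a non-recursive main symbol and auxiliary symbols $\delta_1<\dots<\delta_r$. The end-sequent of $\delta_i$ is $\vdash F_i$, and its derivations are quantifier-free and contain only variables of $F_i$.
\end{lemma}
\begin{proof}
Apply Herbrand's theorem to $\vdash F_i(0)$, to $F_i(y)\vdash F_i(sy)$, and to $S$. Cut the resulting instances of the $F_j$ against calls of $\delta_j$, and cut $F_i(y)$ against the recursive call. The two derivations of the main symbol are instances of the derivation of $S$.
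\end{proof}

\section{Induction on Tests}

Over $\Base^+$ a term can branch on whether a value is zero. It is not yet known that a term can branch on whether two values are equal. We therefore single out the formulas for which branching is available from the start.

\begin{definition}[test]
A test is a Boolean combination of equations of the form $t=0$.
\end{definition}

Every test $\psi$ has a term $\chi_\psi$ such that $\Base^+$ implies $\psi\leftrightarrow\chi_\psi=0$. Indeed, take $\chi_{t=0}=t$, $\chi_{\neg\psi}=C(1,0,\chi_\psi)$ and $\chi_{\psi\land\psi'}=C(\chi_{\psi'},1,\chi_\psi)$. The formula $t\preceq u$ is a test, and $t=1$ is equivalent over $\Base^+$ to the test $t\ne0\land pt=0$.

For a test $\psi(\vec x,y)$ we define a search function, suppressing $\vec x$:
$$\mu(0)=0,\qquad \mu(sy)=C(y,\mu(y),\chi_\psi(y)).$$

\begin{lemma}\label{lem:basic}
Let $\psi$ be a test and let $F$ be inductive. The following formulas are inductive in $y$:
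\begin{align}
& sx\monus sy=x\monus y,\label{eq:K}\\
& x\monus y=x'\monus y\land x\monus y\neq0\;\to\; x=x',\label{eq:D}\\
& F(x\monus y)\to F(x),\label{eq:down}\\
& \psi(0)\land\neg\psi(y)\;\to\;\psi(\mu y)\land\neg\psi(s\mu y).\label{eq:W}
\end{align}
\end{lemma}
\begin{proof}
The base cases are immediate. For the step of \eqref{eq:K}, apply $p$ to both sides. For \eqref{eq:D}, note that $pu=pu'\neq0$ implies $u=u'\neq0$ by $R$. For \eqref{eq:down}, note that $F(pu)$ implies $F(u)$, because $u=pu$ or $u=s(pu)$.

For \eqref{eq:W}, assume $\psi(0)$ and $\neg\psi(sy)$. If $\psi(y)$ holds, then $\mu(sy)=y$ is as required. Otherwise $\mu(sy)=\mu y$, and the induction hypothesis applies.
\end{proof}

\begin{definition}[good element]
An element $b$ of a model $\Acal$ of $\Base^+$ is good if $\Acal\models F(\vec a,b)$ for all inductive $F(\vec x,y)$ and all $\vec a$ in $\Acal$.
\end{definition}

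\begin{lemma}\label{lem:good}
Let $\Acal\models\Base^+$, let $a,b\in\Acal$, and let $b$ be good. Let $\psi(y)$ be a test with parameters from $\Acal$ such that $\psi(i)\to\psi(si)$ holds for all good $i$.
\begin{enumerate}
\item[(a)] If $a\preceq b$, then $a$ is good and $sa\preceq sb$.
\item[(b)] If $\psi(0)$, then $\psi(b)$.
\item[(c)] $0\preceq b$, $b\preceq b$ and $b\preceq sb$.
\item[(d)] $a\monus b=1$ if and only if $a=sb$. Hence $a=b$ if and only if $sa\monus b=1$.
\item[(e)] If $a\preceq b$ and $\psi(a)$, then $\psi(b)$. In particular, $a'\preceq a\preceq b$ implies $a'\preceq b$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Use \eqref{eq:down} and \eqref{eq:K} at $x=a$, $y=b$.

(b) If $F$ is inductive, so is $F(y)\land F(\mu y)$, since $\mu(sy)$ equals $y$ or $\mu y$. Thus $\mu b$ is good, and $\neg\psi(b)$ would contradict \eqref{eq:W}.

(c) The first two claims follow from (b), using $p0=0$ and \eqref{eq:K} respectively. The third follows from the second by $p0=0$.

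(d) By (b) and \eqref{eq:K} we have $sb\monus b=1$. If also $a\monus b=1$, then $a=sb$ by \eqref{eq:D}.

(e) We apply (b) to the test $a\preceq y\to\psi(y)$. It holds at $0$, because $a\preceq0$ means $a=0$. Suppose it holds at a good $i$, and let $a\preceq si$. Then $a\monus i$ is $0$ or $1$. In the first case we get $\psi(i)$ and hence $\psi(si)$. In the second case $a=si$ by (d), so again $\psi(si)$. For transitivity take $a'\preceq y$ as $\psi(y)$.
\end{proof}

\begin{lemma}\label{lem:ax}
If all elements of $\Acal\models\Base^+$ are good, then every $\PRA$-provable sequent is valid in $\Acal$. Hence every $\PRA$-provable sequent follows from $\Base$ and the inductive formulas.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:good}(d), every quantifier-free formula is equivalent in $\Acal$ to a test. By Lemma~\ref{lem:good}(b), $\Acal$ satisfies quantifier-free induction with parameters, so $ind$ preserves validity in $\Acal$. For the second claim, recall that $R$ is inductive.
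\end{proof}

By compactness, each provable sequent follows from $\Base+R+F$ for a single inductive $F$. If it has no strong quantifiers, Lemma~\ref{lem:chain} gives a proof schema with three symbols. This does not yet bound the number of inductions in a proof, since every call of a symbol costs a separate $ind$ inference. Nor does it bound the number of parameters.

\section{The Number of Inductions}\label{sec:ind}

We first reduce any number of instances of inductive formulas to one instance. The idea is to let a term choose which instance to prove, namely one that would otherwise fail.

\begin{definition}[simple formula]
A quantifier-free formula $H$ is simple if there are an inductive formula $F(y)$ and a term $t$, with $y$ not occurring in $H$ or $t$, such that $\Base^+$ implies $F(t)\to H$. We call $(F,t)$ a witness for $H$.
\end{definition}

Every instance of an inductive formula is simple. If $H$ is simple, so is each of its substitution instances, and so is each quantifier-free $H'$ for which $\Base^+$ implies $H\to H'$.

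\begin{lemma}\label{lem:conj}
The conjunction of two simple formulas is simple.
\end{lemma}
\begin{proof}
Let $(F_1,t_1)$ and $(F_2,t_2)$ be witnesses for $H_1$ and $H_2$, with the same fresh variable $y$.

\emph{Step 1: the claim holds if $H_1$ is a test.} Put $t=C(t_2,t_1,\chi_{H_1})$, and assume $F_1(t)\land F_2(t)$. If $H_1$ failed, we would have $t=t_1$, and $F_1(t_1)$ would give $H_1$. So $H_1$ holds. Then $t=t_2$, and $F_2(t_2)$ gives $H_2$. Thus $(F_1\land F_2,t)$ is a witness for $H_1\land H_2$.

\emph{Step 2: the test $\Tot(x,x')\colon x\preceq x'\lor x'\preceq x$ is simple.} Let $\Theta$ consist of all formulas \eqref{eq:W} and of
\begin{equation}\label{eq:K0}
sx\preceq sy\leftrightarrow x\preceq y.
\end{equation}
All instances of members of $\Theta$ are tests, and they are simple by Lemma~\ref{lem:basic}. By Step~1 and Herbrand's theorem, it suffices to show that $\Base^++\Theta$ implies $\Tot(x,x')$.

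In a model of $\Base^++\Theta$, induction for tests holds by \eqref{eq:W}. This gives $0\preceq x$ and, by \eqref{eq:K0}, $x\preceq x$. Next, $\Tot(pu,pv)$ implies $\Tot(u,v)$. Indeed, if $u=0$ or $v=0$ the conclusion holds outright, and otherwise we use $R$ and \eqref{eq:K0}. Induction on $y$ now yields
$$\Tot(x\monus y,\,x'\monus y)\to\Tot(x,x').$$
For $y=x$ the premise is true, since $x\monus x=0$.

\emph{Step 3: the general case.} Put $t=C(t_2,t_1,t_1\monus t_2)$ and
$$F(y)\colon\quad\bigwedge_{j=1,2}\Big(F_j(y)\land\big(F_j(t_j\monus y)\to F_j(t_j)\big)\Big).$$
By \eqref{eq:down}, $F$ is inductive. Assume $F(t)$ and $\Tot(t_1,t_2)$. If $t_1\preceq t_2$, then $t=t_2$. So we have $F_2(t_2)$ and $F_1(0)\to F_1(t_1)$, and both $H_1$ and $H_2$ follow. Otherwise $t=t_1$ and $t_2\preceq t_1$, and the argument is symmetric.

Hence $\Tot(t_1,t_2)\to H_1\land H_2$ is simple. By Steps 1 and 2, so is its conjunction with $\Tot(t_1,t_2)$, and this conjunction implies $H_1\land H_2$.
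\end{proof}

A witness may rely on arbitrarily many instances of $R$, and in $\PRA$ these have to be proved by induction as well. We slow the main induction down until each of its steps consumes only one instance.

\begin{lemma}\label{lem:slow}
If $H$ is simple, then $\vdash H$ has a quantifier-free $\PRA$-proof with two $ind$ inferences.
\end{lemma}
\begin{proof}
Let $(F,t)$ be a witness for $H$. By Herbrand's theorem there are $k\ge2$ and terms $u_1(y),\dots,u_{k-1}(y)$ such that, with $\rho(y)\colon\bigwedge_{1\le i<k}R(u_i(y))$, the theory $\Base$ implies
$$\rho(y)\to F(0)\land\big(F(py)\to F(spy)\big)\land\big(F(t)\to H\big).$$
Let $G(y)$ be $y=0\lor\big(y=spy\land F(py)\land(F(t)\to H)\big)$. Then $\Base$ implies
\begin{equation}\label{eq:G}
G(0),\qquad G(y)\land\rho(y)\to G(sy),\qquad G(st)\to H.
\end{equation}

Let $\sel(z;v_0,\dots,v_{k-1})$ be the term defined by $\sel(z;v)=v$ and $\sel(z;v,\vec v)=C(v,\sel(pz;\vec v),z)$. For $j<k$, $\Base$ implies $\sel(\bar j;v_0,\dots,v_{k-1})=v_j$. We define remainder, quotient and multiplication for the fixed number $k$:
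\begin{align*}
r0&=0, & r(sz)&=\sel(rz;\bar1,\dots,\overline{k-1},0),\\
q0&=0, & q(sz)&=\sel(rz;qz,\dots,qz,sqz),\\
\ell0&=0, & \ell(sy)&=s^k(\ell y).
\end{align*}
The inner induction formula is
$$J(y)\colon\quad R(y)\land r(\ell y)=0\land q(\ell y)=y.$$
Unfolding $r$ and $q$ for $k$ steps shows that $J$ is inductive over $\Base$. With a fresh variable $z$, the inner induction term and the outer induction formula are
\begin{align*}
v(z)&=\sel\big(rz;\,st,\,u_1(qz),\dots,u_{k-1}(qz)\big),\\
I(z)&\colon\quad G(qz)\land\big(z=0\lor J(st)\big)\land\bigvee_{j<k}\Big(rz=\bar j\land\bigwedge_{1\le i<j}R(u_i(qz))\Big).
\end{align*}
We claim that $\Base$ implies
$$I(0),\qquad I(z)\land J(v(z))\to I(sz),\qquad I(\ell(st))\to H.$$

The first claim follows from \eqref{eq:G}. For the second, assume $I(z)$ and $J(v(z))$. If $z=0$, then $v(z)=st$, so $J(st)$ holds in any case. Let $j$ be given by the last conjunct of $I(z)$. If $j\ge1$, then $v(z)=u_j(qz)$. Hence $R(u_i(qz))$ holds for all $1\le i\le j$. If $j<k-1$, then $q(sz)=qz$ and $r(sz)=\overline{j+1}$, and $I(sz)$ follows. If $j=k-1$, then $\rho(qz)$ holds, so \eqref{eq:G} gives $G(sqz)$. In this case $q(sz)=sqz$ and $r(sz)=0$, and again $I(sz)$ follows.

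For the third claim, $\ell(st)=s^k(\ell t)\ne0$, so $I(\ell(st))$ gives $J(st)$. Hence $q(\ell(st))=st$. So we have $G(st)$, and $H$ follows by \eqref{eq:G}.

The required proof is the following one, whose leaves have quantifier-free derivations from $\Base$.
\begin{small}
\begin{prooftree}
\AxiomC{$\vdash I(0)$}
\AxiomC{$\vdash J(0)$}
\AxiomC{$J(y)\vdash J(sy)$}
\RightLabel{$ind$}
\BinaryInfC{$\vdash J(v(z))$}
\AxiomC{$J(v(z)),I(z)\vdash I(sz)$}
\RightLabel{$cut$}
\BinaryInfC{$I(z)\vdash I(sz)$}
\RightLabel{$ind$}
\BinaryInfC{$\vdash I(\ell(st))$}
\AxiomC{$I(\ell(st))\vdash H$}
\RightLabel{$cut$}
\BinaryInfC{$\vdash H$}
\end{prooftree}
\end{small}
\end{proof}

\begin{theorem}\label{thm:two}
Every $\PRA$-provable sequent without strong quantifiers has a $\PRA$-proof with two $ind$ inferences and no strong quantifier inference. If the instances of $R$ are admitted as initial sequents, one $ind$ inference suffices.
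\end{theorem}
\begin{proof}
Let $\Gamma\vdash\Delta$ be the sequent. By Lemma~\ref{lem:ax} and Herbrand's theorem, there is a conjunction $H$ of instances of inductive formulas such that $H,\Gamma\vdash\Delta$ is derivable from $\Base$ without strong quantifier inferences. By Lemma~\ref{lem:conj}, $H$ is simple. Over $\Base^+$ a witness gives a quantifier-free proof of $\vdash H$ with one induction. Over $\Base$ we use Lemma~\ref{lem:slow}. A cut on $H$ completes the proof.
\end{proof}

These proofs are admissible. We now show that neither the second induction nor the nesting can be avoided.

\begin{theorem}\label{thm:twolower}
The following statements hold even if induction formulas may contain quantifiers.
\begin{enumerate}
\item[(a)] Every admissible proof of $S_+$ has at least two $ind$ inferences.
\item[(b)] Every admissible proof of $\vdash\bigwedge_{i=1}^k0+x_i=x_i$ in which no $ind$ inference lies above another has at least $k$ of them.
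\end{enumerate}
\end{theorem}
\begin{proof}
In (a), put $k=2$, $x_1=x$ and $x_2=y$. In both cases, suppose that there is an admissible proof with unnested inductions whose induction terms are $t_1,\dots,t_m$, where $m<k$.

Let $\Acal$ have the domain $\N\times\{0,\dots,k\}$, with $0=(0,0)$ and $s(n,i)=(n+1,i)$. Every defined symbol treats all elements $(0,i)$ like zero:
$$f(\vec a,(0,i))=h(\vec a),\qquad f(\vec a,(n+1,i))=g\big(\vec a,(n,i),f(\vec a,(n,i))\big).$$
Then $\Acal\models\Base$. For $1\le i\le k$, let $\varphi_i$ fix the elements $(n,i)$ and send $(n,j)$ to $(n,0)$ for $j\neq i$. By induction on the order of the symbols and on $n$, the map $\varphi_i$ is an endomorphism of $\Acal$.

Let $\sigma$ assign $(0,j)$ to $x_j$, for $1\le j\le k$, and $0$ to all other variables. Since $m<k$, some $i\in\{1,\dots,k\}$ is not the second component of any $\sigma(t_j)$. Under the assignment $\varphi_i\circ\sigma$, every induction term therefore has the value of a numeral. Moreover $x_i$ has the value $a=(0,i)$, and all other $x_j$ have the value $0$. As $0+a=0\neq a=a+0$, the end-sequent is false under this assignment.

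Now follow false sequents upwards from the end-sequent. At an $\LK$-inference this requires changing the assignment at most at the eigenvariable of a strong quantifier inference. By admissibility, the values of the induction terms do not change. Initial sequents are valid, so we reach an $ind$ inference with a false conclusion. Its premises are derived without induction, so they are valid in $\Acal$. Its induction term has the value of a numeral. By induction on this numeral the conclusion is true, a contradiction.
\end{proof}

The lower bound depends on the restriction of \cite{LLM}. Without it, one induction on $\bigwedge_i(z=\bar i\to F_i(y))$, followed by strong quantifier inferences, proves the closed induction axiom for this formula. That axiom implies the induction axioms for all the $F_i$. This is the idea of Gentzen's fusion.

\section{The Number of Parameters}\label{sec:par}

To remove a passive parameter $x$ from an induction on $y$, we would like to enumerate the pairs $(x,y)$ by a single variable $z$. The difficulty is to prove, in one variable, that the enumeration reaches a prescribed pair. We use the blocks $2^x\le z<2^{x+1}$. While $z$ runs through one block, $2z+1$ runs through the next, so each block can be used to verify its successor.

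Let $d0=0$ and $d(sy)=ss(dy)$, and write $oz$ for the term $s(dz)$. Define
\begin{align*}
\nu0&=0, & \nu(sz)&=C(z,\,p\nu z,\,\nu z),\\
\lambda0&=0, & \lambda(sz)&=C(s\lambda z,\,\lambda z,\,\nu z),\\
\tau0&=0, & \tau(sz)&=C(0,\,s\tau z,\,\nu z),\\
e0&=1, & e(sx)&=o(ex).
\end{align*}
In the standard model, $\lambda z$ is the binary length of $z$ and $\tau z$ is $z$ without its leading digit. Moreover $\nu z=2^{\lambda z}-1-z$ and $ex=2^{x+1}-1$. Consider the formulas
\begin{align*}
L(z)&\colon\quad \nu(oz)=d(\nu z)\land\lambda(oz)=s\lambda z\land\big(z=0\lor\tau(oz)=o(\tau z)\big),\\
M(x)&\colon\quad \lambda(ex)=sx\land\lambda\tau(ex)=x.
\end{align*}

\begin{lemma}\label{lem:enum}
Let $F(x,y)$ be inductive in $y$ and have no variables other than $x$ and $y$. Put $F^*(z)\colon F(p\lambda z,\lambda\tau z)$. Then $L\land F^*$ is inductive, $M$ is inductive over $\Base^++L$, and $\Base+F^*+M$ implies $F(x,x)$.
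\end{lemma}
\begin{proof}
$L(0)$ holds because $\nu1=0$ and $\lambda1=1$. Assume $L(z)$ and put $w=oz$, so that $o(sz)=ssw$. Write $[u]$ for the triple $(\nu u,\lambda u,\tau u)$. By $R$ there are two cases.
\begin{itemize}
\item If $\nu z=0$, then $\nu w=0$. We get $[sz]=(z,s\lambda z,0)$ and $[sw]=(sdz,s\lambda w,0)$, and hence $[ssw]=(dz,ss\lambda z,1)$.
\item If $\nu z=su$, then $z\ne0$ and $\nu w=ssdu$. We get $[sz]=(u,\lambda z,s\tau z)$ and $[ssw]=(du,\lambda w,ss\tau w)=(du,s\lambda z,o(s\tau z))$.
\end{itemize}
In both cases $L(sz)$ holds.

$F^*(0)$ is equivalent to $F(0,0)$. If $\nu z=0$, then $\lambda\tau(sz)=0$, so $F^*(sz)$ follows from the base case of $F$. Otherwise $\lambda(sz)=\lambda z$, and $\lambda\tau(sz)=\lambda(s\tau z)$ equals $\lambda\tau z$ or $s\lambda\tau z$. So $F^*(z)$ implies $F^*(sz)$.

$M(0)$ holds by computation. $M(x)$ implies $ex\ne0$, and then $L(ex)$ and $L(\tau(ex))$ give $M(sx)$. Finally, $F^*(ex)$ and $M(x)$ give $F(x,x)$.
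\end{proof}

Let $\Diag$ be $\Base^+$ together with the formulas $F(x,x)$, for all $F$ as in Lemma~\ref{lem:enum}. This theory only provides induction up to $x$ itself. We will show that it provides induction up to every term $t(x)$.

A \emph{generator} of a structure is an element $c$ such that every element is of the form $t(c)$ for a term $t(x)$. Since $\Diag$ is universal, a quantifier-free formula $H(x)$ follows from $\Diag$ as soon as $H(c)$ holds for every generator $c$ of a model of $\Diag$. Furthermore,
\begin{equation}\label{eq:gen}
\text{every generator of a model of $\Diag$ is good.}
\end{equation}
Indeed, if $F(\vec x,y)$ is inductive and $\vec a=\vec t(c)$, then $F(\vec t(x),y)$ is inductive, and so $F(\vec a,c)$ holds. A model may have many generators, and our plan is to find large ones.

\begin{definition}[expansion]
A term $\eta(x)$ in one variable is an expansion if, for some term $\eta'(x)$ in one variable, $\Diag$ implies $x\preceq\eta x$ and $\eta'(\eta x)=x$. An expansion $\eta$ bounds a term $t(x_1,\dots,x_k)$ if $t(\vec a)\preceq\eta c$ whenever $c$ generates a model of $\Diag$ and $a_1,\dots,a_k\preceq c$.
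\end{definition}

An expansion maps generators to generators. By \eqref{eq:gen} and Lemma~\ref{lem:good}(e), we may use transitivity of $\preceq$ whenever the last element is a generator. It follows that expansions are closed under composition. It also follows that, if $\eta$ bounds $t$ and $\eta_1,\eta_2$ are expansions, then $\eta_1\circ\eta\circ\eta_2$ bounds $t$. So finitely many bounded terms have a common bound.

The terms $x$ and $sx$ are expansions by Lemma~\ref{lem:good}(c). To see that $dx$ is one, define
\begin{align*}
\odd0&=0, & \odd(sy)&=C(1,0,\odd y),\\
\half0&=0, & \half(sy)&=C(\half y,\,s\half y,\,\odd y).
\end{align*}
The formula $\odd(dy)=0\land\half(dy)=y$ is inductive, so $\Diag$ implies
\begin{equation}\label{eq:half}
\odd(dx)=0,\qquad\odd(ox)=1,\qquad\half(dx)=\half(ox)=x.
\end{equation}
If $F(y)$ is inductive, so is $F(dy)$. Hence $di$ is good whenever $i$ is, and then $i\preceq di$ implies $si\preceq sdi$ and so $si\preceq d(si)$. By Lemma~\ref{lem:good}(b), $c\preceq dc$ for every generator $c$.

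\begin{lemma}\label{lem:bound}
Every term is bounded by an expansion.
\end{lemma}
\begin{proof}
Variables and $0$ are bounded by $x$, and $sx_1$ is bounded by $sx$. If $\eta$ bounds $t_1,\dots,t_k$ and $\eta_f$ bounds $f(x_1,\dots,x_k)$, then $\eta_f\circ\eta$ bounds $f(t_1,\dots,t_k)$. By induction on the order of the symbols, it remains to bound $f(\vec x,y)$, where $f$ is defined from terms $h$ and $g$ with a common bound $\eta$. Let $\eta'$ be a left inverse of $\eta$.

We iterate $\eta$, marking the initial value as even and all later values as odd. The iteration can then be undone without knowing its length. Put
\begin{align*}
w(x,0)&=d(\eta x), & w(x,sy)&=o(\eta\,w(x,y)),\\
\kappa^*(u,0)&=u, & \kappa^*(u,sy)&=\kappa(\kappa^*(u,y)),
\end{align*}
where $\kappa u$ is the term $C(u,\eta'(\half u),\odd u)$. The following two formulas are inductive in $y$:
\begin{equation}\label{eq:iter}
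\kappa u=u\to\kappa^*(u,y)=u,\qquad\qquad\kappa^*(u,sy)=\kappa^*(\kappa u,y).
\end{equation}

Let $c$ generate $\Acal\models\Diag$, and let $\vec a\preceq c$ componentwise. Write $w_i$ for $w(c,i)$. By \eqref{eq:half}, $\kappa w_0=w_0$ and $\kappa w_{si}=w_i$ for all $i\in\Acal$. We claim that for every good $i$
\begin{equation}\label{eq:inv}
\kappa^*(w_i,w_i)=w_0,\qquad c\preceq w_i,\qquad i\preceq w_i,\qquad f(\vec a,i)\preceq w_i.
\end{equation}
The element $w_0=d(\eta c)$ is a generator, so it is good. By Lemma~\ref{lem:good}(d), condition \eqref{eq:inv} is equivalent to a test in $i$. We may therefore prove it by Lemma~\ref{lem:good}(b).

For $i=0$, the equation follows from \eqref{eq:iter} at $u=y=w_0$. The inequalities follow from $c\preceq\eta c\preceq w_0$, from $0\preceq w_0$, and from $h(\vec a)\preceq\eta c$.

Assume \eqref{eq:inv} for a good $i$. Then $c=\eta'(\half\kappa^*(w_i,w_i))$, so $w_i$ is a generator. Consequently all four elements of the chain
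\begin{equation}\label{eq:chain}
w_i\preceq\eta w_i\preceq d(\eta w_i)\preceq sd(\eta w_i)=w_{si}
\end{equation}
are generators, and hence good. This gives $c\preceq w_{si}$. Both $i$ and $w_i$ are $\preceq d(\eta w_i)$, so Lemma~\ref{lem:good}(a) gives $si\preceq w_{si}$ and $sw_i\preceq w_{si}$. The elements $\vec a$, $i$ and $f(\vec a,i)$ are all $\preceq w_i$. As $\eta$ bounds $g$ and $w_i$ is a generator,
$$f(\vec a,si)=g(\vec a,i,f(\vec a,i))\preceq\eta w_i\preceq w_{si}.$$
It remains to prove the equation. By \eqref{eq:iter} at the good element $y=w_i$,
$$\kappa^*(w_{si},sw_i)=\kappa^*(w_i,w_i)=w_0.$$
The condition $\kappa^*(w_{si},y)=w_0$ is equivalent to a test, and it passes from $y$ to $sy$ because $\kappa w_0=w_0$. Since $sw_i\preceq w_{si}$, Lemma~\ref{lem:good}(e) gives $\kappa^*(w_{si},w_{si})=w_0$. This proves the claim.

Taking $\vec a=\vec0$ and $i=c$ in \eqref{eq:inv} shows that $w(x,x)$ is an expansion, with the left inverse $\eta'(\half\kappa^*(x,x))$. To see that it bounds $f$, let $\vec a\preceq c$ and $b\preceq c$. Then $b$ is good, so $f(\vec a,b)\preceq w_b$. By \eqref{eq:chain}, the test $f(\vec a,b)\preceq w_y$ passes from every good $i$ to $si$. Lemma~\ref{lem:good}(e) gives $f(\vec a,b)\preceq w_c=w(c,c)$.
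\end{proof}

\begin{lemma}\label{lem:cons}
Every $\PRA$-provable quantifier-free formula in one variable follows from $\Diag$.
\end{lemma}
\begin{proof}
Let $c$ generate $\Acal\models\Diag$. Since $c\preceq c$, Lemma~\ref{lem:bound} shows that every element $t(c)$ is $\preceq\eta c$ for some expansion $\eta$. By \eqref{eq:gen} and Lemma~\ref{lem:good}(a), all elements of $\Acal$ are good. Now apply Lemma~\ref{lem:ax}.
\end{proof}

\begin{theorem}\label{thm:one}
Let $S$ be a $\PRA$-provable sequent without strong quantifiers.
\begin{enumerate}
\item[(a)] If $S$ has at most one free variable, it has a proof schema with three auxiliary symbols in which no symbol has a passive parameter.
\item[(b)] In general, $S$ has a proof schema with four auxiliary symbols. Three of them have no passive parameter, and the fourth has one.
\end{enumerate}
In both cases the main symbol is not recursive. The derivations of the auxiliary symbols are quantifier-free and contain no variables other than their parameters.
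\end{theorem}
\begin{proof}
Let $S$ be $\Gamma\vdash\Delta$, with free variables $x_1,\dots,x_k$. As in the proof of Theorem~\ref{thm:two}, there is a $\PRA$-provable quantifier-free formula $H(x_1,\dots,x_k)$ such that $H,\Gamma\vdash\Delta$ follows from $\Base$.

(a) By Lemma~\ref{lem:cons}, $H$ follows from $\Diag$. By compactness and closure under conjunction, it follows from $\Base^++F(x,x)$ for a single inductive $F(x,y)$. By Lemma~\ref{lem:enum}, we can apply Lemma~\ref{lem:chain} to the sequence
$$R,\qquad L\land F^*,\qquad M.$$
Each of these formulas has one variable.

(b) Fix a pairing term $\langle x,y\rangle$ with projections $\fst$ and $\snd$ such that $\PRA$ proves
$$P(x,y)\colon\quad\fst\langle x,y\rangle=x\land\snd\langle x,y\rangle=y.$$
The existence of such terms is standard; see \cite[Chapter~3]{TvD}. The formulas
$$P(z,0),\qquad P(\fst z,\,s\snd z),\qquad H(\fst z,\,\fst\snd z,\dots,\fst\snd^{k-1}z)$$
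are $\PRA$-provable and have one variable. As in (a), they follow from $\Base^++L+F^*+M$ for a suitable $F$.

Over this theory $P(x,y)$ is inductive in $y$. The first formula is the base case, and the second, at $z=\langle x,y\rangle$, gives the step. Finally, $H(x_1,\dots,x_k)$ follows from $P$ and from the third formula at $z=\langle x_1,\langle\dots\langle x_k,0\rangle\dots\rangle\rangle$. Apply Lemma~\ref{lem:chain} to the sequence $R$, $L\land F^*$, $M$, $P$.
\end{proof}

The remaining passive parameter cannot be removed.

\begin{theorem}\label{thm:onelower}
$S_+$ does not follow from $\Base^+$ together with all quantifier-free formulas in one variable that are true in $\N$. Consequently, if the recursive symbols of a proof schema of $S_+$ have quantifier-free end-sequents, then one of these end-sequents contains at least two variables.
\end{theorem}
\begin{proof}
Let $\N^*$ be a proper elementary extension of $\N$ in the full language. We glue two copies of $\N^*$ along $\N$. That is, $\Acal$ has the domain $A_0\cup A_1$, where
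$$A_i=\N\cup\big((\N^*\setminus\N)\times\{i\}\big).$$
The projection $\pr\colon\Acal\to\N^*$ is a bijection on each $A_i$, and we define $s$ on each copy through this bijection. The orbits of $s$ are $\N$ and chains of order type $\mathbb Z$. Each of these chains lies in exactly one $A_i$.

We interpret the defined symbols in their order, so that $\pr$ is a homomorphism and each $A_i$ is a substructure. Let $f$ be defined from $h$ and $g$. Fix a tuple $\vec a$ and an orbit $Y$. We define $f(\vec a,b)$ for $b\in Y$.
\begin{itemize}
\item If $Y=\N$, use the defining equations. Both requirements are inherited from $h$ and $g$.
\item If $Y\ne\N$, and $Y$ and $\vec a$ lie in the same $A_i$, take the element of $A_i$ that projects to $f(\pr\vec a,\pr b)$. The recursion equation holds because, for the earlier symbols, $\pr$ is an isomorphism from $A_i$ to $\N^*$.
\item Otherwise, let $Z_b$ be the set of the one or two elements that project to $f(\pr\vec a,\pr b)$. The map $z\mapsto g(\vec a,b,z)$ sends $Z_b$ into $Z_{sb}$. So the recursion equation has a solution with $f(\vec a,b)\in Z_b$ on every finite interval of $Y$. By K\"onig's lemma it has one on all of $Y$, and we choose such a solution. For the symbol $+$ we choose the solution that lies in the same copy as $Y$.
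\end{itemize}
Then $\Acal\models\Base$. Every element of $\Acal$ lies in a substructure isomorphic to $\N^*$. Hence $\Acal$ satisfies all true quantifier-free formulas in one variable, including $R$. But for nonstandard $n$,
$$(n,0)+(n,1)=(2n,1)\neq(2n,0)=(n,1)+(n,0).$$

Now suppose that all recursive symbols of a proof schema have quantifier-free end-sequents with at most one variable. We show, along the order of the proof symbols, that all end-sequents are valid in $\Acal$. The end-sequent of a recursive symbol is true in $\N$ by soundness, so it is valid in $\Acal$. For a non-recursive symbol $\delta$, the two derivations show that $S_\delta(\vec n,0)$ and $S_\delta(\vec n,sm)$ are valid in $\Acal$. By $R$, so is $S_\delta(\vec n,m)$. Thus the schema does not prove $S_+$.
\end{proof}

\section{Conclusion}

In the simulation of \cite{LLM}, the recursive structure of the schema grows with the given proof. For arithmetical end-sequents without strong quantifiers, this growth can be moved entirely into the function symbols and the formulas. Two inductions suffice, and the second is needed only to make up for the predecessor axiom. Alternatively, a fixed number of quantifier-free lemmas with a single passive parameter between them suffices, and for end-sequents in one variable even this parameter disappears. The commutativity of addition shows that the bound on inductions is optimal for admissible proofs, and that the bound on parameters is optimal for quantifier-free lemmas.

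We have not shown that the two normal forms can be attained simultaneously, and we have not estimated the size of the resulting proofs. We also do not know whether our numbers of proof \emph{symbols} are optimal. In particular, Theorem~\ref{thm:twolower} leaves open whether every quantifier-free theorem follows from formulas that are inductive over $\Base$ alone, when arbitrarily many of their instances may be used.

\end{document}
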